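# The Global Landscape of Generalized Rank Regression with the Optimal Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank regression loss with the statistically optimal score is generally non-convex. We study it on the whole parameter space, for positive noise densities with finite Fisher information and entropy, and for non-degenerate covariates with four moments that are independent of the noise. A mutual information inequality shows that the true parameter is the unique global minimizer of the population loss. We then prove that it is the only stationary point in two cases: strictly unimodal noise with log-concave covariates, and Cauchy noise with arbitrary covariates. No symmetry is assumed. For scores of bounded variation close to the optimal one, all global minimizers of the empirical loss lie within $O_{\mathbb P}(\sqrt{p/n})$ of the truth when $p=o(n)$. In the two cases above, so do all stationary points, and sub-gradient descent with a constant step reaches this accuracy from any starting point. Mixtures of two Cauchy densities show that neither unimodality nor log-concavity can be dropped from the first case.

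## 1 Introduction

Rank regression fits a linear model by minimizing a weighted sum of the ordered residuals. Suppose that $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$ with

$$Y=X^\top\beta^*+\epsilon ,$$

where $X\in\mathbb R^p$ is independent of $\epsilon$, and $\epsilon$ has density $f$ and distribution function $F$. Increasing weights give the convex loss of Jaeckel (1972); see also Jurečková (1969, 1971). The weights of smallest asymptotic variance are generated by $-(f'/f)\circ F^{-1}$. They are increasing only when $f$ is log-concave, so heavy-tailed noise leads to a non-convex problem.

Existing methods avoid the global shape of this problem. Hallin et al. (2013) apply a one-step rank correction to a preliminary estimator. Feng et al. (2024) find the best convex $M$-estimator, at some cost in efficiency. Tu et al. (2026) allow non-monotone scores under the name generalized rank regression (GRR). They prove that one stationary point near $\beta^*$ is asymptotically normal, and they reach its neighborhood by first minimizing a convex surrogate. Chen et al. (2026) obtain convergence with a single constant step size for convex non-smooth objectives, including the Wilcoxon loss. For non-convex $M$-estimators with symmetric noise, global results are given by Mei et al. (2018).

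We ask what the GRR loss looks like away from $\beta^*$. Is its global minimizer, which defines the estimator, consistent? Can descent be trapped? There are two obstacles.

(a) The optimal score comes from a local variance calculation, which says nothing about distant values of the loss. A score can meet all the local requirements and still give a loss that is unbounded below (Example 3).

(b) The weight of an observation depends on the distribution of all residuals, and that distribution moves with $\beta$. Without symmetry, the terms of the radial derivative have both signs.

We first show that the optimal score does have a global meaning. After normalization, its population loss is at least the exponential of the mutual information between covariates and residuals. This identifies $\beta^*$ with no shape restriction on $f$.

Our main result excludes all other stationary points. Convexity of the loss requires log-concave *noise*. We show that the absence of spurious stationary points needs only strictly unimodal noise, provided that the *covariates* are log-concave. The proof rests on a monotonicity property of certain interquantile ranges. For Cauchy noise, an exact formula removes the shape condition on the covariates. In both cases the convex first stage can be omitted for scores near the optimal one. It cannot be omitted in general: we construct spurious local minima for bimodal noise with Gaussian covariates, and for symmetric unimodal noise with a Gaussian mixture covariate.

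Section 2 treats the population loss. Section 3 treats the empirical loss and the algorithm, and Section 4 gives the counterexamples. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(0,1)$, and $\omega(t)=\min(t,1)$. We put $\delta=\beta-\beta^*$ and $\epsilon(\beta)=Y-X^\top\beta$, and $F_\beta$ is the distribution function of $\epsilon(\beta)$. The constants $c,C$ do not depend on $n$ or $p$, and unnumbered constants may change between lines.

## 2 The Landscape of Generalized Rank Regression

For a score-generating function $\varphi\in L^2(0,1)$ with $\int\varphi=0$, the empirical loss is

$$\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n a_n(i)\,\epsilon_{(i)}(\beta),\qquad a_n(i)=n\int_{(i-1)/n}^{i/n}\varphi(u)\,du,$$

where $\epsilon_{(1)}(\beta)\le\dots\le\epsilon_{(n)}(\beta)$ are the ordered residuals. Its population version, centered at $\beta^*$, is

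$$\mathcal L(\beta)=\int_0^1\varphi(u)\{F_\beta^{-1}(u)-F^{-1}(u)\}\,du .$$

This is finite without moment conditions on $\epsilon$, because $\|F_\beta^{-1}-F^{-1}\|_2^2\le\mathbb E(X^\top\delta)^2$. With $\mathcal I=\int f'^2/f$, the optimal score and the local curvature are

$$\varphi^*=-\mathcal I^{-1/2}\,\frac{f'}{f}\circ F^{-1},\qquad c_H=\sqrt{\mathcal I}\int_0^1\varphi\varphi^* .$$

**Example 1** (Cauchy noise). Here $\varphi^*(u)=-\sqrt2\sin(2\pi u)$, the sinusoidal score of Tu et al. (2026).

**Example 2** (Skewed stable noise). Stable densities with index in $(1,2)$ and skewness in $(-1,1)$ are positive, analytic and unimodal (Yamazato, 1978). Their optimal scores are non-monotone and of bounded variation (Hallin et al., 2013).

**Example 3** (A score that is only locally valid). Let the noise be Cauchy and $\varphi(u)=4(1-2u)-\pi\sin(2\pi u)$. This score is Lipschitz, and $c_H$ is a positive multiple of $\pi/2-4/\pi>0$. After normalization it meets the score condition of Tu et al. (2026). Summation by parts gives

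$$\mathcal L_n(\beta)=\sum_{i<n}A(i/n)\{\epsilon_{(i+1)}(\beta)-\epsilon_{(i)}(\beta)\},\qquad A(u)=\sin^2(\pi u)-4u(1-u).$$

Since $\sin(\pi u)\le4u(1-u)$, we have $A<0$ except at $0,\frac12,1$. If $X$ has a density and $n\ge3$, then $\inf\mathcal L_n=-\infty$ almost surely.

### 2.1 Theoretical analysis

**Condition 1.** $\mathbb EX=0$, and the eigenvalues of $\Sigma=\mathbb EXX^\top$ lie in $[\rho,\rho^{-1}]$ for some $\rho\in(0,1)$. Moreover, $\mathbb E(v^\top X)^4\le\kappa(v^\top\Sigma v)^2$ for all $v$.

**Condition 2.** The density $f$ is positive everywhere and locally absolutely continuous, with $\mathcal I<\infty$ and $\mathbb E|\log f(\epsilon)|<\infty$.

**Condition 3.** One of the following holds.

- 3a) $f$ is strictly increasing up to a mode and strictly decreasing after it, and $v^\top X$ has a log-concave density for every $v\neq0$.
- 3b) $f$ is a Cauchy density, with any location and scale.

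Centering $X$ costs nothing, because the scores sum to zero. Condition 1 allows discrete and heavy-tailed covariates. Condition 3a) covers Student and skewed stable noise, together with covariates that are Gaussian, uniform on a convex body, or independent exponential. Condition 3b) adds no requirement on the covariates.

**Theorem 1** (Global minimizer). *Assume Conditions 1 and 2. For $\varphi=\varphi^*$ and every $\beta$,*

$$1+\sqrt{\mathcal I}\,\mathcal L(\beta)\ \ge\ \exp\big[\mathrm{MI}\{X;\epsilon(\beta)\}\big],\tag{1}$$

*where $\mathrm{MI}$ is mutual information. There are $c>0$ and $\gamma\in(0,1)$, depending only on $(f,\rho,\kappa)$, such that $\|\varphi-\varphi^*\|_2\le\gamma$ implies*

$$\mathcal L(\beta)\ge c\min(|\delta|^2,|\delta|)\quad\text{for all }\beta\in\mathbb R^p.$$

Equality holds in (1) when $X$ and $\epsilon$ are Gaussian. The proof applies Jensen's inequality to a ratio of density-quantile functions. That ratio is studied by Parzen (1979), and a similar step appears in Rioul's (2017) proof of the entropy power inequality.

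**Theorem 2** (No spurious stationary points). *Assume Conditions 1–3. There are $c>0$ and $\gamma\in(0,1)$, depending only on $(f,\rho,\kappa)$, such that $\|\varphi-\varphi^*\|_2\le\gamma$ implies*

$$\delta^\top\nabla\mathcal L(\beta)\ge c\min(|\delta|^2,|\delta|)\quad\text{for all }\beta\in\mathbb R^p.$$

*Thus $\mathcal L$ increases strictly along every ray from $\beta^*$, and $\beta^*$ is its only stationary point.*

**Remark 1.** If $\|\varphi\|_2=1$, then $\|\varphi-\varphi^*\|_2^2=2-2\int\varphi\varphi^*$, and $(\int\varphi\varphi^*)^2$ is the asymptotic efficiency of $\varphi$. Both theorems therefore cover every normalized score with $c_H>0$ whose efficiency is close enough to one. This includes bounded approximations of an unbounded $\varphi^*$.

### 2.2 Connections to interquantile ranges and the Markov–Krein transform

On a ray from $\beta^*$, the residual has the form

$$W_t=\epsilon+tZ,\qquad t=(\delta^\top\Sigma\delta)^{1/2},\qquad Z=-X^\top\delta/t .$$

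Let $F_t$, $f_t$ and $Q_t$ be its distribution, density and quantile functions. Let $D(t)$ be the value of $\mathcal L$ when $\varphi=\varphi^*$. With $J=f\circ F^{-1}$, Appendix A shows that

$$1+\sqrt{\mathcal I}\,D(t)=\int_{\mathbb R}J\{F_t(w)\}\,dw=\int_0^1\frac{J(u)}{f_t\{Q_t(u)\}}\,du.\tag{2}$$

For unimodal $f$, slice the middle integral by the height of $J$. This writes it as a mixture of interquantile ranges of $W_t$, taken between points of equal noise density. Each of these ranges turns out to be monotone.

**Proposition 3.** *Let $f$ satisfy Condition 2 and be strictly unimodal. Let $Z$ have a log-concave density and be independent of $\epsilon$. If $x_1<x_2$ and $f(x_1)=f(x_2)$, then*

$$\frac{d}{dt}\Big[Q_t\{F(x_2)\}-Q_t\{F(x_1)\}\Big]>0\quad\text{for all }t>0 .$$

**Remark 2.** Adding an independent variable widens *all* interquantile ranges of a log-concave variable, and this property characterizes log-concavity (Lewis and Thompson, 1981). Proposition 3 identifies ranges that still grow when $\epsilon$ is only unimodal, and it places the log-concavity on the added variable. If $\epsilon$ and $Z$ are both symmetric, the monotonicity is elementary and follows from Anderson's (1955) theorem. The difficulty lies in the asymmetric case.

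For Cauchy noise there is an exact formula.

**Proposition 4.** *Let $f$ be the standard Cauchy density, and let $Z$ have mean zero and variance one. There are a probability measure $\mu$ and a non-negative measure $\nu$, depending only on the law of $Z$, such that*

$$\sqrt{\mathcal I}\,D(t)=\iint\frac{2t^2}{4+t^2(s-s')^2}\,\mu(ds)\,\nu(ds').$$

*In particular, $D$ is an increasing concave function of $t^2$.*

The measure $\mu$ is the Markov–Krein transform of the law of $Z$ (Cifarelli and Regazzini, 1990; Kerov, 1998).

## 3 A One-Stage Algorithm for Solving GRR

We now pass to the empirical loss. As in Mei et al. (2018), we combine a bound on the radial derivative with uniform convergence of gradients. Here the convergence must hold on all of $\mathbb R^p$ and for a non-smooth loss. A point is called stationary if $0\in\partial\mathcal L_n(\beta)$, where $\partial$ is the Clarke subdifferential.

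Let $\gamma$ be as in Theorem 1. When Condition 3 is assumed, reduce $\gamma$ so that Theorem 2 also applies. For $V>0$, define

$$\mathcal S_V=\Big\{\varphi:\ \textstyle\int\varphi=0,\ \ \|\varphi-\varphi^*\|_2\le\gamma,\ \ \sup|\varphi|+\mathrm{TV}(\varphi)\le V\Big\},$$

where $\mathrm{TV}$ is total variation. This class is non-empty for large $V$. Constants in this section depend only on $(f,\rho,\kappa,V)$.

### 3.1 Stationary points of the empirical loss

**Theorem 5.** *Assume Conditions 1 and 2. There is a constant $C_1$ with the following property. Let $\alpha\in(0,1)$, and suppose that $r_n:=C_1\alpha^{-1}\sqrt{p/n}\le1$. With probability at least $1-\alpha$, simultaneously for all $\varphi\in\mathcal S_V$:*

*(a) $\mathcal L_n$ attains its infimum, and every global minimizer is within $r_n$ of $\beta^*$;*

*(b) if Condition 3 holds, every stationary point of $\mathcal L_n$ is within $r_n$ of $\beta^*$.*

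Since the statement is simultaneous in $\varphi$, the score may be chosen from the same data, provided that it falls in $\mathcal S_V$.

### 3.2 Sub-gradient descent from an arbitrary initialization

Starting from any $\beta^{(0)}$, we iterate

$$\beta^{(k+1)}=\beta^{(k)}-\eta\,\xi^{(k)},\qquad \xi^{(k)}\in\partial\mathcal L_n(\beta^{(k)}).\tag{3}$$

In the absence of ties, $\xi^{(k)}=-n^{-1}\sum_i a_n(R_i)X_i$, where $R_i$ is the rank of the $i$-th current residual. This is the second stage of the algorithm of Tu et al. (2026), run without the first.

**Theorem 6.** *Assume Conditions 1–3. There are $\eta_0,C_2>0$ such that, on the event of Theorem 5, for all $\varphi\in\mathcal S_V$, $0<\eta\le\eta_0$ and $\beta^{(0)}\in\mathbb R^p$,*

$$|\beta^{(k)}-\beta^*|\le2r_n\quad\text{whenever}\quad k\ge C_2\,\eta^{-1}\big\{|\beta^{(0)}-\beta^*|+\log(e/r_n)\big\}.$$

In fixed dimension, all these estimators are equivalent to first order.

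**Theorem 7.** *Assume Conditions 1 and 2. Fix $p$, the law of $X$, and $\varphi\in\mathcal S_V$. Let $\hat\beta$ be any global minimizer of $\mathcal L_n$. Under Condition 3, $\hat\beta$ may also be any stationary point, or the iterate $\beta^{(T_n)}$ of (3) with fixed $\beta^{(0)}$, fixed $\eta\in(0,\eta_0]$ and $T_n/\log n\to\infty$. Then*

$$\hat\beta-\beta^*=c_H^{-1}\Sigma^{-1}\frac1n\sum_{i=1}^n\varphi\{F(\epsilon_i)\}X_i+o_{\mathbb P}(n^{-1/2}).$$

*If $\varphi^*$ has bounded variation and $\varphi=\varphi^*$, then $\sqrt n(\hat\beta-\beta^*)\to\mathcal N(0,\mathcal I^{-1}\Sigma^{-1})$ in distribution.*

**Remark 3.** The local expansion is classical (Jurečková, 1969). Tu et al. (2026) give it for one stationary point, with an explicit remainder, for growing $p$ and for scores that need not be near $\varphi^*$. The new content of Theorem 7 is that no localization is needed.

## 4 Spurious Local Minima

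Neither half of Condition 3a) can be removed, and Condition 3b) does not extend to mixtures of two Cauchy densities.

**Theorem 8.** *Let $\varphi=\varphi^*$. In each of the following cases, $\mathcal L$ has a local minimum different from $\beta^*$.*

*(a) $f$ is a suitable mixture of two Cauchy densities, and $X$ is any vector that satisfies Condition 1 and has log-concave projections. One $f$ works for all such $X$ in all dimensions.*

*(b) $f$ is a suitable mixture of two Cauchy densities centered at zero, and so is symmetric and strictly unimodal. Here $p=1$, and $X$ is a suitable centered mixture of two normal laws.*

*In both cases Condition 2 holds and $\varphi^*$ is Lipschitz. For a fixed law of $X$, with probability tending to one, $\mathcal L_n$ has a local minimum at distance bounded away from zero from $\beta^*$.*

Theorem 5(a) still applies in these examples. The global minimizer is consistent, but a local search needs a good start.

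## 5 Concluding Remarks

The optimal score is chosen for its local variance, yet it also identifies $\beta^*$ globally. Under Condition 3 it leaves no other stationary point in the population. Our constants come from compactness and are not explicit. We do not claim that $\mathcal L_n$ has a unique stationary point inside the ball of radius $r_n$. When the shape of $f$ is unknown, a pilot estimate is still needed to choose the score. It remains open which non-log-concave densities, besides the Cauchy, have no spurious stationary points for any design.

## Appendix A. Preliminaries

Condition 2 implies that $f'\in L^1$, that $f$ is bounded, and that $f(\pm\infty)=0$. Hence $J$ is continuous on $[0,1]$, positive on $(0,1)$, and $J(v)=\sqrt{\mathcal I}\int_v^1\varphi^*$.

For distribution functions $G_0,G_1$ we have

$$G_1^{-1}(u)-G_0^{-1}(u)=\int\big[\mathbb I\{G_1(x)<u\}-\mathbb I\{G_0(x)<u\}\big]\,dx.$$

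If the left side is in $L^2(0,1)$, Fubini's theorem gives

$$\sqrt{\mathcal I}\int_0^1\varphi^*(G_1^{-1}-G_0^{-1})=\int\{J(G_1(x))-J(G_0(x))\}\,dx.\tag{4}$$

Since $\int J(F(x))\,dx=1$, this proves (2).

Let $\mathcal Z$ be the set of laws with mean zero, variance one and fourth moment at most $\kappa$. It is weakly compact.

**Lemma A.** *Let $(\zeta,Z)$ be independent of $\epsilon$, with both marginals in $\mathcal Z$. For any $\varphi\in L^2(0,1)$, put $\Gamma(t)=\mathbb E[\zeta\,\varphi\{F_t(W_t)\}]$. Then:*

*(i) $|\Gamma(t)|\le C\|\varphi\|_2\,\omega(t)$, where $C$ depends only on $(\mathcal I,\kappa)$;*

*(ii) $\Gamma(t)/t\to c_H\,\mathbb E(\zeta Z)$ as $t\downarrow0$, uniformly in the law of $(\zeta,Z)$.*

*Proof.* Put $N(w)=\mathbb E\{\zeta f(w-tZ)\}$, so that $\Gamma(t)=\int\varphi(F_t)N$.

(i) As $F_t(W_t)$ is uniform, $|\Gamma(t)|\le\|\varphi\|_2$. Also $\Gamma(t)^2\le\|\varphi\|_2^2\int N^2/f_t$. With an independent copy $(\zeta',Z')$,

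$$2N(w)=\mathbb E[(\zeta-\zeta')\{f(w-tZ)-f(w-tZ')\}].$$

Factor the difference of densities as a difference of squares. Cauchy–Schwarz gives

$$\frac{N(w)^2}{f_t(w)}\le\mathbb E\Big[(\zeta-\zeta')^2\big\{\sqrt{f(w-tZ)}-\sqrt{f(w-tZ')}\big\}^2\Big].$$

Since $\int\{\sqrt{f(w-a)}-\sqrt{f(w-b)}\}^2dw\le\mathcal I(a-b)^2/4$, we obtain $\int N^2/f_t\le2\kappa\mathcal It^2$.

(ii) By (i), it suffices to treat $\varphi$ continuous on $[0,1]$. We have

$$\frac{N(w)}t+\mathbb E(\zeta Z)f'(w)=-\mathbb E\Big[\zeta Z\int_0^1\{f'(w-stZ)-f'(w)\}\,ds\Big].$$

Translation is continuous in $L^1$ and $\mathbb E(\zeta Z)^2\le\kappa$. So the right side tends to zero in $L^1(dw)$, uniformly in the law. Finally, $\sup|F_t-F|\le t\sup f$ and $-\int\varphi(F)f'=c_H$. ∎

Implicit differentiation of $F_\beta(w)=\mathbb EF(w+X^\top\delta)$ gives

$$\nabla F_\beta^{-1}(u)=-\mathbb E\{X\mid\epsilon(\beta)=F_\beta^{-1}(u)\}.$$

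Integrate along segments and then against $\varphi$. This yields

$$\nabla\mathcal L(\beta)=-\mathbb E[X\varphi\{F_\beta(\epsilon(\beta))\}].\tag{5}$$

The right side is continuous in $\beta$ for continuous $\varphi$, and hence for all $\varphi\in L^2$ by uniform approximation. Lemma A gives

$$|\nabla\mathcal L(\beta)|\le C\|\varphi\|_2\,\omega(|\delta|),\qquad \nabla\mathcal L(\beta)=c_H\Sigma\delta+o(|\delta|).\tag{6}$$

On a ray, put $m_t(w)=\mathbb E(Z\mid W_t=w)$. The same calculation reads

$$\partial_tQ_t=m_t\circ Q_t,\qquad D'(t)=\mathbb E[Z\varphi^*\{F_t(W_t)\}],\tag{7}$$

and $\delta^\top\nabla\mathcal L(\beta)=tD'(t)$ when $\varphi=\varphi^*$.

The loss is linear in $\varphi$. By (6), replacing $\varphi^*$ with $\varphi$ changes $\mathcal L(\beta)$ and $\delta^\top\nabla\mathcal L(\beta)$ by at most $C\|\varphi-\varphi^*\|_2\,|\delta|\,\omega(|\delta|)$. Also $\sqrt\rho\,|\delta|\le t\le|\delta|/\sqrt\rho$. The growth bounds in Theorems 1 and 2 therefore reduce to

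$$D(t)\ge c\,t\,\omega(t)\qquad\text{and}\qquad D'(t)\ge c\,\omega(t),\tag{8}$$

respectively, uniformly over the relevant laws in $\mathcal Z$.

## Appendix B. Proof of Theorem 1

Write $\mathrm{Ent}$ for differential entropy. Jensen's inequality in (2) gives

$$\log\{1+\sqrt{\mathcal I}D(t)\}\ge\int_0^1\log J-\int_0^1\log f_t(Q_t)=\mathrm{Ent}(W_t)-\mathrm{Ent}(\epsilon).$$

The first integral is finite by Condition 2. The second is well defined because $f_t$ is bounded. The right side equals $\mathrm{MI}\{X;\epsilon(\beta)\}$, which proves (1). It is positive for $t>0$, because distinct translates of $f$ are distinct and $Z$ is not constant.

For the first bound in (8), take sequences $t_j>0$ and $Z_j\in\mathcal Z$, and index the associated objects by $j$. Passing to a subsequence, assume $Z_j\Rightarrow Z\in\mathcal Z$ and $t_j\to t\in[0,\infty]$. It suffices to show that $\liminf D_j(t_j)/\{t_j\omega(t_j)\}>0$.

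- If $t=0$, the ratio tends to $\sqrt{\mathcal I}/2$ by Lemma A(ii).
- If $0<t<\infty$, Fatou's lemma in (2) gives $\liminf D_j(t_j)\ge D(t)>0$.
- If $t=\infty$, let $K$ be the distribution function of $Z$. Then $F_{t_j,j}(t_jx)\to K(x)$ for almost every $x$. Fatou's lemma gives $\liminf\sqrt{\mathcal I}D_j(t_j)/t_j\ge\int J(K(x))\,dx>0$. ∎

## Appendix C. Proofs of Propositions 3 and 4 and Theorem 2

We use standard facts about log-concave laws on the line; see Saumard and Wellner (2014) and Lovász and Vempala (2007). Such a law has a bounded density with exponential tails and a non-decreasing hazard rate. Among those with mean zero and variance one, the densities and fourth moments are bounded by absolute constants, and weak limits are again log-concave.

### C.1 Proof of Proposition 3

Shift $\epsilon$ so that its mode is $0$, and absorb $t$ into $Z$. Let $W=\epsilon+Z$ have distribution function $G$ and density $g$. Define

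$$m(w)=\mathbb E(Z\mid W=w),\qquad M(w)=w-m(w),\qquad T=F^{-1}\circ G,\qquad S=T^{-1}.$$

By (7), we must prove that $m(S(x_1))<m(S(x_2))$.

For fixed $w$, the variable $U=w-Z$ is log-concave, and

$$G(w)=\mathbb EF(U),\qquad g(w)=\mathbb Ef(U),\qquad g(w)M(w)=\mathbb E\{Uf(U)\}.$$

The functions $g$ and $gm$ are convolutions of $f$ with bounded integrable functions. Since $f'\in L^1$, they are continuously differentiable, and

$$g(w)\,m'(w)=-\mathbb E[\{U-M(w)\}f'(U)].\tag{9}$$

Call $(a,b)$ a *level pair* if $a<0<b$ and $f(a)=f(b)$. For such a pair put $L=b-a$. Strict unimodality gives

$$f(x+L)-f(x)>0\ \text{ for }x<a,\qquad f(x+L)-f(x)<0\ \text{ for }x>a.\tag{10}$$

**Step 1. For a level pair, $S(b)-S(a)>L$.**

By (10), $F(x+L)-F(x)$ has its unique maximum at $x=a$. For $w=S(a)$, it follows that

$$G(w+L)-G(w)=\mathbb E\{F(U+L)-F(U)\}<F(b)-F(a).$$

Thus $G(w+L)<F(b)$.

**Step 2. For a level pair, $M(w)=a$ implies $M(w+L)\le b$.**

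By (10),

$$g(w+L)\{M(w+L)-b\}=\mathbb E\{(U-a)f(U+L)\}\le\mathbb E\{(U-a)f(U)\}=0 .$$

**Step 3. If $M(w)\le\min\{T(w),0\}$ or $M(w)\ge\max\{T(w),0\}$, then $m'(w)>0$.**

By reflection it suffices to treat the first case. Put $z=M(w)\le0$. Let $k$, $K$ and $\bar K=1-K$ be the density, distribution function and survival function of $U$. Since $z$ is the mean of the density proportional to $fk$, we have $0<K(z)<1$.

Take expectations in the identity

$$\int_z^U(s-z)f'(s)\,ds=(U-z)f(U)-F(U)+F(z).$$

We have $\mathbb E\{(U-z)f(U)\}=0$, and $z\le T(w)$ means $F(z)\le G(w)$. Therefore

$$\int_z^\infty(s-z)f'(s)\bar K(s)\,ds+\int_{-\infty}^z(z-s)f'(s)K(s)\,ds=F(z)-G(w)\le0 .$$

The second integral is strictly positive, so the first is strictly negative. This forces $\bar K(0)>0$. Also $K(0)\ge K(z)>0$, so $\lambda=k(0)/\bar K(0)$ is positive and finite.

The hazard rate is non-decreasing. Hence $k\le\lambda\bar K$ on $(-\infty,0)$, where $f'\ge0$, and $k\ge\lambda\bar K$ on $(0,\infty)$, where $f'\le0$. So $f'k\le\lambda f'\bar K$ almost everywhere, and

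$$\mathbb E\{(U-z)f'(U)\}\le\int_z^\infty(s-z)f'(s)k(s)\,ds\le\lambda\int_z^\infty(s-z)f'(s)\bar K(s)\,ds<0 .$$

The first inequality drops the integral over $s<z$, which is non-positive. Now apply (9).

**Step 4. Conclusion.**

Put $w_i=S(x_i)$, so that $x_1\le T\le x_2$ on $[w_1,w_2]$. Define two points of this interval:

- $u$ is the largest point such that $M<\min(T,0)$ on $[w_1,u)$;
- $v$ is the smallest point such that $M>\max(T,0)$ on $(v,w_2]$.

The two inequalities are incompatible, so $u\le v$. By Step 3, $m$ is strictly increasing on $[w_1,u]$ and on $[v,w_2]$. If $u=v$, we are done.

Suppose that $u<v$. Continuity gives $M(u)\ge\min\{T(u),0\}$ and $M(v)\le\max\{T(v),0\}$. Hence

$$a:=\min\{M(u),0\}\in[x_1,0],\qquad B:=\max\{M(v),0\}\in[0,x_2].$$

Reflection exchanges the roles of $a$ and $B$, so we may assume $f(a)\le f(B)$. Since $f(x_2)=f(x_1)\le f(a)$, there is $b\in[B,x_2]$ with $f(b)=f(a)$. Set

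$$w=\max(v,\ u+b-a).$$

We claim that $w\le w_2$ and $M(w)\le b$. This is clear if $w=v$. Otherwise $b-a>v-u>0$, so $(a,b)$ is a level pair and $a=M(u)<0$. Then $M(u)\ge\min\{T(u),0\}$ forces $T(u)\le a$, that is, $u\le S(a)$. Step 1 gives

$$w\le S(a)+b-a<S(b)\le w_2,$$

and Step 2 gives $M(w)\le b$. This proves the claim.

It follows that

$$m(w)\ge w-b\ge u-a\ge m(u).$$

As $w\in[v,w_2]$, we obtain $m(w_1)\le m(u)\le m(w)\le m(w_2)$. One of the outer inequalities is strict unless $u=w_1$ and $w=w_2$. In that case Step 1 gives $w-u>x_2-x_1\ge b-a$, and the middle inequality is strict. ∎

### C.2 Proof of Proposition 4

For $z=x+iy$ with $y>0$, let $\Psi(z)=\exp\{\mathbb E\log(z-Z)\}$, using the principal logarithm. This function is analytic. With $y=1/t$, the formula $F(x)=\frac12+\frac1\pi\arctan x$ gives

$$\arg\Psi(x+iy)=\pi\{1-F_t(tx)\}\in(0,\pi).$$

Thus $\operatorname{Im}\Psi$ and $\operatorname{Im}(-1/\Psi)$ are positive harmonic functions, and their product is $\sin^2\{\pi F_t(tx)\}$.

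By Herglotz's theorem, a positive harmonic function on the upper half-plane is a non-negative multiple of $y$ plus the Poisson integral of a non-negative measure. Since $\Psi(iy)/(iy)\to1$ as $y\to\infty$, the two representations are

$$\operatorname{Im}\Psi=y+\int\frac{y\,\nu(ds')}{(x-s')^2+y^2},\qquad \operatorname{Im}(-1/\Psi)=\int\frac{y\,\mu(ds)}{(x-s)^2+y^2},$$

with $\mu(\mathbb R)=1$. Multiply them and integrate in $x$. Tonelli's theorem and the convolution rule for Cauchy densities give

$$\int\sin^2\{\pi F_t(tx)\}\,dx=\pi y+\iint\frac{2\pi y}{(s-s')^2+4y^2}\,\mu(ds)\,\nu(ds').$$

Here $J(u)=\sin^2(\pi u)/\pi$. By (2), dividing by $\pi y$ gives the stated formula. ∎

### C.3 Proof of Theorem 2

We prove the second bound in (8).

*Condition 3a).* For $0<y<\max f$, let $x_1(y)<x_2(y)$ solve $f(x)=y$. Substitute $y=f(x)$ on each side of the mode in (7):

$$\sqrt{\mathcal I}D'(t)=-\int f'(x)\,\partial_tQ_t\{F(x)\}\,dx=\int_0^{\max f}\partial_t\big[Q_t\{F(x_2(y))\}-Q_t\{F(x_1(y))\}\big]\,dy.$$

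The integrals converge absolutely by Cauchy–Schwarz. Proposition 3 now gives $D'(t)>0$.

For uniformity, take log-concave $Z_j\Rightarrow Z$ in $\mathcal Z$ and $t_j\to t\in[0,\infty]$. If $t=0$, then $D_j'(t_j)/t_j\to\sqrt{\mathcal I}$ by Lemma A(ii).

Otherwise put $\tilde W_j=Z_j+\epsilon/t_j$. Then $(Z_j,\tilde W_j)\Rightarrow(Z,\tilde W)$, where $\tilde W=Z+\epsilon/t$ has a continuous distribution function $\tilde F$, even when $t=\infty$. So the distribution functions of $\tilde W_j$ converge uniformly to $\tilde F$. Approximating $\varphi^*$ in $L^2$ by continuous functions, and using uniform integrability of $Z_j$, we get

$$D_j'(t_j)\to\mathbb E[Z\varphi^*\{\tilde F(\tilde W)\}].$$

For finite $t$ the limit is $D'(t)>0$. For $t=\infty$, apply (4) with $G_0$ a point mass: the limit is $\mathcal I^{-1/2}\int J(\tilde F(x))\,dx>0$. This proves the bound.

*Condition 3b).* After shifting and rescaling, $f$ is standard Cauchy. For $t\ge1$ we have $ct\le D(t)\le t$, by Theorem 1 and $\|\varphi^*\|_2=1$. Put $\lambda=2/c>1$. Concavity in $t^2$ gives, for $t\ge1$,

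$$\frac{D'(t)}{2t}\ge\frac{D(\lambda t)-D(t)}{(\lambda^2-1)t^2}\ge\frac1{(\lambda^2-1)t}.$$

For $t\le1$, concavity gives $D'(t)\ge tD'(1)$. ∎

## Appendix D. Proofs of Theorems 5–7

Let $P_n$ and $P$ be the empirical and true laws of $(X,Y)$. Let $\mathcal H$ consist of the half-spaces of $\mathbb R^{p+1}$ and the whole space. Define

$$\Delta_n=\sup_{H\in\mathcal H}\big\{|(P_n-P)\mathbb I_H|+|(P_n-P)(X\mathbb I_H)|\big\}.$$

**Lemma B.** *Under Condition 1, $\mathbb E\Delta_n\le C\sqrt{p/n}$ for $n\ge p$.*

*Proof.* Suppose that a class of sets has VC dimension at most $d$, and that each set has probability at most $\sigma^2\le1$. Then, with an absolute constant,

$$\mathbb E\sup|P_n-P|\le C\Big\{\sigma\sqrt{d\log(e/\sigma)/n}+d\log(e/\sigma)/n\Big\}.\tag{11}$$

This is Corollary 5.1 of Chernozhukov et al. (2014), combined with the covering bound in Theorem 2.6.4 of van der Vaart and Wellner (1996). Taking $\sigma=1$ bounds the first term of $\Delta_n$.

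For the second term it suffices to treat $(v^\top X)_+\mathbb I_H$, uniformly over unit vectors $v$. Put $R=(n/p)^{1/6}$ and write

$$(v^\top X)_+=\int_0^R\mathbb I(v^\top X>s)\,ds+(v^\top X-R)_+.$$

The sets $\{v^\top X>s\}\cap H$ form a class of VC dimension at most $Cp$. Their probabilities are at most $\min(1,Cs^{-4})$. Integrating (11) over $s$ gives $C\sqrt{p/n}+CR\log(eR)\,p/n$.

The expected contribution of the last term is at most

$$2\sup_vP(v^\top X-R)_++\mathbb E\sup_v(P_n-P)(v^\top X-R)_+\le CR^{-3}+C\sqrt{p/n},$$

by symmetrization and contraction. All these bounds are $O(\sqrt{p/n})$. ∎

**Lemma C.** *Assume Conditions 1 and 2. Almost surely, for all $\varphi$ with $\sup|\varphi|+\mathrm{TV}(\varphi)\le V$, all $\beta$, and all $\xi\in\partial\mathcal L_n(\beta)$,*

$$|\xi-\nabla\mathcal L(\beta)|\le V\big\{\Delta_n+C(\Delta_n+1/n)^{1/2}\,\omega(|\delta|)\big\}.$$

*Proof.* The $\epsilon_i$ are almost surely distinct. So residuals tie only on finitely many hyperplanes, none of which contains $\beta^*$. Off these hyperplanes $\mathcal L_n$ is locally affine. At any point, $\partial\mathcal L_n$ is the convex hull of the gradients on the adjacent cells (Clarke, 1990, Theorem 2.5.1). Since $\nabla\mathcal L$ is continuous, it suffices to treat $\beta$ without ties.

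Almost everywhere, $\varphi$ is an integral of the functions $\mathbb I(u>\tau)$, $\tau\in[0,1)$, against a signed measure of total variation at most $V$. Both gradients are linear in $\varphi$, so consider one such indicator.

In this case $a_n(i)=\min\{1,(i-n\tau)_+\}$. Hence $-\nabla\mathcal L_n(\beta)$ is a convex combination of two vectors $P_n[X\mathbb I\{\epsilon(\beta)>s\}]$, each with $|P_n\{\epsilon(\beta)\le s\}-\tau|\le1/n$. For these $s$,

$$|F_\beta(s)-\tau|\le\Delta_n+1/n.\tag{12}$$

Replacing $P_n$ by $P$ costs at most $\Delta_n$. By (5), the remaining difference is $\pm\mathbb E[X\mathbb I\{F_\beta(\epsilon(\beta))\in B\}]$, where $B$ is the interval between $\tau$ and $F_\beta(s)$. Apply Lemma A(i) to $\mathbb I_B$ and use (12). ∎

**Proof of Theorem 5.** Write $d=|\delta|$, and let $c$ be valid in Theorem 1 and, where it applies, in Theorem 2. By Markov's inequality, $\Delta_n\le C\alpha^{-1}\sqrt{p/n}$ with probability at least $1-\alpha$. For $C_1$ large enough, Lemma C then gives

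$$|\xi-\nabla\mathcal L(\beta)|\le\tfrac c4\{r_n+\omega(d)\}\quad\text{for all }\beta\text{ and }\xi\in\partial\mathcal L_n(\beta).\tag{13}$$

Suppose that $d\ge r_n$, so that $\omega(d)\ge r_n$. Integrate (13) along the segment from $\beta^*$ to $\beta$, which meets the tie hyperplanes finitely often. Theorem 1 gives

$$\mathcal L_n(\beta)-\mathcal L_n(\beta^*)\ge\tfrac c2\,d\,\omega(d).$$

This proves (a). Under Condition 3, Theorem 2 and (13) give

$$\delta^\top\xi\ge\tfrac c2\,d\,\omega(d)>0,\tag{14}$$

which proves (b). ∎

**Proof of Theorem 6.** By (6) and (13), $|\xi|\le C_3\max\{\omega(d),r_n\}$ for some $C_3$. Choose

$$\eta_0=\min\Big\{\frac c{2C_3^2},\ \frac1{C_3},\ \frac\rho{2\sqrt{\mathcal I}}\Big\}.$$

Let $d_k=|\beta^{(k)}-\beta^*|$. If $d_k\ge r_n$, then (14) gives

$$d_{k+1}^2\le d_k^2-\eta c\,d_k\omega(d_k)+\eta^2C_3^2\omega(d_k)^2\le d_k^2-\tfrac12\eta c\,d_k\omega(d_k).$$

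Hence $d_{k+1}\le d_k-\eta c\,\omega(d_k)/4$. The distance falls by a fixed amount per step until it reaches $1$, and geometrically from there until it reaches $r_n$. If $d_k<r_n$, then $d_{k+1}\le(1+\eta C_3)r_n\le2r_n$. So the iterates never leave the ball of radius $2r_n$ once they enter it. Counting the steps gives the result. ∎

**Proof of Theorem 7.** Fix $R>0$ and restrict to $|\delta|\le R/\sqrt n$. Both $F_\beta(\epsilon(\beta))$ and $F(\epsilon)$ are uniform, and their $L^1$ distance is at most $C|\delta|$. Together with (12), this shows that the symmetric difference of $\{\epsilon(\beta)>s\}$ and $\{F(\epsilon)>\tau\}$ has $P$-measure $o_{\mathbb P}(1)$, uniformly in $\beta$ and $\tau$.

For each coordinate $j$, the class $\{x_j\mathbb I_H:H\in\mathcal H\}$ is VC-subgraph with a square-integrable envelope, and hence Donsker. Asymptotic equicontinuity gives, uniformly,

$$(P_n-P)[X\mathbb I\{\epsilon(\beta)>s\}]=(P_n-P)[X\mathbb I\{F(\epsilon)>\tau\}]+o_{\mathbb P}(n^{-1/2}).$$

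The other error in the proof of Lemma C is $O_{\mathbb P}(n^{-3/4})$. Integrate over $\tau$ and use (6). Uniformly in $\beta$ and $\xi\in\partial\mathcal L_n(\beta)$,

$$\xi=c_H\Sigma\delta-S_n+o_{\mathbb P}(n^{-1/2}),\qquad S_n=P_n[X\varphi\{F(\epsilon)\}].\tag{15}$$

Here $0<c_H<2\sqrt{\mathcal I}$, because $\gamma<1$. For minimizers and stationary points, apply Theorem 5 and take $\xi=0$.

For the iterates, Theorem 6 makes (15) valid for all $k\ge T_n/2$, with probability arbitrarily close to one. The vectors $e_k=\beta^{(k)}-\beta^*-c_H^{-1}\Sigma^{-1}S_n$ then satisfy

$$e_{k+1}=(I-\eta c_H\Sigma)e_k+o_{\mathbb P}(n^{-1/2})$$

uniformly in $k$. The matrix is a strict contraction by the choice of $\eta_0$, so $e_{T_n}=o_{\mathbb P}(n^{-1/2})$. The central limit theorem completes the proof. ∎

## Appendix E. Proof of Theorem 8

Let $h$ and $H$ be the standard Cauchy density and distribution function. For $0<\theta\le\frac12$, take

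$$f(x)=(1-\theta)h(x)+\theta^{-2}h\{(x-x_0)/\theta^3\}.$$

Condition 2 holds. The derivative of $\varphi^*$ at $F(x)$ is a constant multiple of $(\log f)''(x)/f(x)$. This rational function is bounded, so $\varphi^*$ is Lipschitz.

Let $h_t$ and $H_t$ be the density and distribution function of a standard Cauchy variable plus $tZ$. Put $j_t=h_t\circ H_t^{-1}$. Since $|h'|\le h$, the function $j_t$ is $1$-Lipschitz.

**Step 1. The narrow component isolates one quantile level.** Fix $t>0$ and $B<\infty$. We show that, uniformly over $Z$ with mean zero, variance one and density at most $B$,

$$2\pi\theta\{1+\sqrt{\mathcal I}D(t)\}\to\frac1{j_t\{H(x_0)\}}\qquad(\theta\downarrow0).\tag{16}$$

By (2), the quantity in braces equals $\int f(x)^2/f_t\{Q_t(F(x))\}\,dx$.

On $|x-x_0|>\theta$ we have $f\le Ch$. This region therefore contributes at most $C\int A(F_t(w))\,dw$, where $A=h\circ F^{-1}$. Now $|A'|\le2$, $\int A(F)=1$ and $\int|F_t-F|\le t$. So the contribution is at most $C(1+2t)$.

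On $|x-x_0|\le\theta$ we have $F(x)\to H(x_0)$ uniformly. Also $|F_t-H_t|\le\theta$ and $|f_t-h_t|\le\theta(1+B/t)$. The denominator thus converges uniformly to $j_t\{H(x_0)\}$, which is bounded below uniformly in $Z$ by Chebyshev's inequality. Since $\int h^2=1/(2\pi)$, the integral of $f^2$ over this region is $\{1+o(1)\}/(2\pi\theta)$. This proves (16).

**Step 2. Adding noise can raise the density at a quantile.** Uniformly over $Z\in\mathcal Z$, Taylor's formula gives

$$H_t=H+\tfrac12t^2h'+O(t^3),\qquad h_t=h+\tfrac12t^2h''+O(t^3).$$

Hence, for fixed $x$,

$$j_t\{H(x)\}=h(x)\{1+\tfrac12t^2(\log h)''(x)+O(t^3)\}.$$

At $x=\sqrt3$ we have $H(x)=5/6$ and $(\log h)''(x)=1/4$. So there is an absolute constant $s>0$ such that, over standardized log-concave $Z$,

$$\sup_Zj_s(5/6)<\inf_Zj_{2s}(5/6).\tag{17}$$

**Step 3. Part (a).** Take $x_0=\sqrt3$ and $\theta$ small. By (16) and (17), $\inf_ZD(s)>\sup_ZD(2s)$. Thus every value of $\mathcal L$ on $\{\delta^\top\Sigma\delta=s^2\}$ exceeds every value on $\{\delta^\top\Sigma\delta=4s^2\}$. By Theorem 1, $\mathcal L$ attains its minimum over $\{\delta^\top\Sigma\delta\ge s^2\}$. The minimizer is not on the boundary, so it is a local minimum of $\mathcal L$.

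**Step 4. Part (b).** Take $x_0=0$ and $X=N+\ell(E-2/5)$, where $N$ is standard normal and $E$ is an independent Bernoulli$(2/5)$ variable. At $\beta=\beta^*-b$ with $b>0$, the denominator in (16) is the density, at its median, of a standard Cauchy variable plus $bN+b\ell E$.

As $\ell\to\infty$, the component $E=1$ escapes to $+\infty$. The median then tends to the $5/6$ quantile of the other component. So the density there tends to $\frac35j_b(5/6)$, computed with $Z=N$.

Using (17), choose $\ell$ large and then $\theta$ small. By (16), $\mathcal L(\beta^*-s)>\mathcal L(\beta^*-2s)$. The minimum of $\mathcal L$ over $(-\infty,\beta^*-s]$ is therefore attained in the interior.

**Step 5. The empirical loss.** Lemmas B and C give

$$\sup_{\beta\ne\beta^*}\frac{|\mathcal L_n(\beta)-\mathcal L_n(\beta^*)-\mathcal L(\beta)|}{|\delta|}\to0\quad\text{in probability}.$$

The strict inequalities of Steps 3 and 4, and the linear growth in Theorem 1, therefore hold for $\mathcal L_n-\mathcal L_n(\beta^*)$ with probability tending to one. The same minimization gives the empirical local minimum. ∎

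## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Chen, X., Fu, O., Tu, J. and Zhang, Y. (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 1564–1597.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18, 429–442.

Clarke, F. H. (1990). *Optimization and Nonsmooth Analysis.* SIAM.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Hallin, M., Swan, Y., Verdebout, T. and Veredas, D. (2013). One-step R-estimation in linear models with stable errors. *J. Econometrics* 172, 195–204.

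Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* 40, 1889–1900.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *Ann. Math. Statist.* 42, 1328–1338.

Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* 181, 35–83.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18, 76–90.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2747–2774.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74, 105–121.

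Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Trans. Inform. Theory* 63, 3595–3599.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.* 8, 45–114.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.
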